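\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\x}[1]{x^{(#1)}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{The Log-sum Proximity Operator and the Reweighted $\ell_1$ Algorithm:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The log-sum penalty is a standard nonconvex substitute for the $\ell_0$ penalty. Prater-Bennette, Shen, and Tripp computed its proximity operator and determined, for each initial guess, the inputs at which the iteratively reweighted $\ell_1$ algorithm misses it. We give a short, self-contained proof of these results for all parameters and initial guesses, including the boundary cases. Both the operator and the limit of the algorithm are thresholding rules governed by one convex function $h$. The threshold of the operator is the least mean value of $h$ over an interval $[0,x]$. The threshold of the algorithm is the least value of $h$ between $0$ and the initial guess. The algorithm fails between the two. We also recover the formula for the log-sum penalty of singular values.
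\end{abstract}

\section{Introduction}

For a parameter $\epsilon>0$, the log-sum penalty of $x\in\mathbb{R}^n$ is
\[
f(x):=\sum_{i=1}^n g(x_i), \qquad\text{where}\quad g(w):=\log\left(1+\frac{|w|}{\epsilon}\right).
\]
It serves as a measure of sparsity \cite{CWB} and, applied to singular values, of rank. Given $\lambda>0$, proximal methods for sparse recovery call for the set $\prox_{\lambda f}(z)$ of solutions to
\begin{equation}\label{P1}\tag{P\textsubscript{1}}
\min\left\{\frac{1}{2\lambda}\|x-z\|^2+f(x): x\in\mathbb{R}^n\right\}.
\end{equation}
Their low-rank counterparts call for the set $\prox_{\lambda f\circ\sigma}(Z)$ of solutions to
\begin{equation}\label{P2}\tag{P\textsubscript{2}}
\min\left\{\frac{1}{2\lambda}\|X-Z\|_F^2+f(\sigma(X)): X\in\mathbb{R}^{m\times n}\right\},
\end{equation}
where $\sigma(X)$ lists the $m\land n:=\min\{m,n\}$ singular values of $X$ in nonincreasing order.

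Prater-Bennette, Shen, and Tripp \cite{PST} solved both problems by computing $\prox_{\lambda g}$ (their Propositions~1 and~2). Their main results (Theorems~2 and~3) compare this operator with the limit of the reweighted $\ell_1$ algorithm of \cite{CWB}. The limit is always a minimizer if $\sqrt\lambda\le\epsilon$. Otherwise there is an exceptional set of inputs, which takes one of four forms according to the initial guess. The proof uses five lemmas on the objective and its minimizers, two logarithmic inequalities, and six lemmas on the iteration.

The aim of this paper is to prove the same results from two short lemmas. With $h(x)=x+\lambda/(x+\epsilon)$ and initial guess $\x{0}$, we show that the operator and the algorithm switch from zero to the same nonzero branch at the respective thresholds
\[
z_*=\inf_{x>0}\ \frac1x\int_0^x h(t)\,dt \qquad\text{and}\qquad \tau=\min_{0\le x\le|\x{0}|}h(x).
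\]
Each formula is proved once for all $\lambda$ and $\epsilon$, and the exceptional sets are read off by comparing $\tau$ with $z_*$. The argument does not classify the shapes of the objective, does not use monotonicity of the proximity operator, and needs no estimate of a logarithm.

Several ingredients are known. The function $h$ is familiar from the work of Fan and Li \cite{FL}, and a closed-form log-thresholding rule appears in \cite{MA}. The expression for $z_*$ is the threshold level used for general penalties by Zhang and Zhang \cite{ZZ}. Lu et al.\ \cite{Lu} and Gagneux, Massias, and Soubies \cite[Proposition~IV.1]{GMS} obtain the threshold structure for classes of penalties that contain $g$, by classifying the critical points of the objective. The work closest to our Section~\ref{sec:P1} is that of Liu, Zhou, and Lin \cite[Section~II]{LZL} on the exponential penalty. They locate the threshold by minimizing the same mean value, whose convexity they check by differentiation, but do so after a case analysis and with the monotonicity lemma of \cite{PST}. Here the mean value replaces those steps.

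As for the algorithm, the iteration started at $\x{0}=z$ is used in \cite{Lu} to find the largest critical point. The choice of initial guess for the exponential penalty is the subject of \cite{LLL}, whose proofs we have not been able to compare with ours. Trapping the orbit of a monotone map in an invariant interval is a classical device. Our main simplification is to apply it at the minimizer of $h$ on $[0,|\x{0}|]$, which settles all the cases of \cite[Lemmas~7--12]{PST} together.

Section~\ref{sec:P1} solves \eqref{P1}, Section~\ref{sec:alg} treats the algorithm, Section~\ref{sec:P2} solves \eqref{P2}, and Section~\ref{sec:end} concludes. Our Theorems~\ref{thm:P1}--\ref{thm:P2} carry the same numbers as their counterparts in the March 2021 version of \cite{PST}. No result of the cited papers is assumed.

\section{Solving Problem~\eqref{P1}}\label{sec:P1}

Subsection~\ref{sub:basic} expresses the scalar objective through $h$ and its mean value. Subsection~\ref{sub:prox} deduces the proximity operators.

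\subsection{Elementary Properties}\label{sub:basic}

The set $\prox_{\lambda g}(z)$ consists of the minimizers over $\mathbb{R}$ of
\[
q_z(x):=\frac{1}{2\lambda}(x-z)^2+g(x).
\]
It is nonempty, since $q_z$ is continuous and coercive. We have $q_{-z}(-x)=q_z(x)$, and $q_z(x)>q_z(0)$ whenever $x<0\le z$. It therefore suffices to consider $z\ge0$ and $x\ge0$.

For $x>-\epsilon$, define
\[
h(x):=x+\frac{\lambda}{x+\epsilon}, \qquad H(x):=\int_0^1h(tx)\,dt,
\]
so that $xH(x)=\int_0^xh(t)\,dt$. For $x>0$ we have $\lambda q_z'(x)=h(x)-z$, and integration gives
\begin{equation}\label{eq:key}
\lambda\bigl(q_z(x)-q_z(0)\bigr)=x\bigl(H(x)-z\bigr), \qquad x\ge0.
\end{equation}

The function $h$ is strictly convex, with $h(0)=\lambda/\epsilon$. It attains its minimum at
\[
c:=\sqrt\lambda-\epsilon, \qquad\text{where}\quad h(c)=2\sqrt\lambda-\epsilon.
\]
For $z\ge h(c)$, the equation $h(x)=z$ reduces to a quadratic, whose roots $r_1(z)\le c\le r_2(z)$ are
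\[
r_1(z):=\frac{z-\epsilon}{2}-\sqrt{\frac{(z+\epsilon)^2}{4}-\lambda},
\qquad
r_2(z):=\frac{z-\epsilon}{2}+\sqrt{\frac{(z+\epsilon)^2}{4}-\lambda}.
\]
Thus $r_1$ inverts the decreasing branch of $h$, and $r_2$ inverts the increasing branch. In particular,
\begin{equation}\label{eq:branch}
h(x)=z \ \text{ and }\ h'(x)\ge0 \quad\Longrightarrow\quad x=r_2(z).
\end{equation}

\begin{lemma}\label{lem:mean}
The function $H$ has a unique minimizer $x_*$ on $[0,\infty)$, and $z_*:=H(x_*)$ is positive.
\begin{enumerate}[(i)]
\item If $\sqrt\lambda\le\epsilon$, then $x_*=0$ and $z_*=\lambda/\epsilon$.
\item If $\sqrt\lambda>\epsilon$, then $x_*$ is the only positive solution of $h(x)=H(x)$, and $2\sqrt\lambda-\epsilon<z_*<\lambda/\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
The average $H$ inherits strict convexity from $h$, and $H(x)>x/2$ because $h(x)>x$. This proves the first assertion. Next, $H(0)=h(0)$, and $H'(0)=h'(0)/2$ is nonnegative exactly when $\sqrt\lambda\le\epsilon$. This gives (i), and in case (ii) it gives $x_*>0$ and $z_*<h(0)$. In that case $z_*>h(c)$ as well, since the mean of the nonconstant function $h$ over $[0,x_*]$ exceeds its minimum. Finally, differentiating $xH(x)$ yields $xH'(x)=h(x)-H(x)$, and $x_*$ is the only zero of $H'$.
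\end{proof}

\subsection{Formulas for the Proximity Operators}\label{sub:prox}

Together with Lemma~\ref{lem:mean}, the next statement contains Propositions~1 and~2 of \cite{PST}. When $\sqrt\lambda\le\epsilon$, its middle case reduces to $\{0\}$.

\begin{proposition}\label{prop:prox}
For all $\lambda,\epsilon>0$ and $z\in\mathbb{R}$,
\[
\prox_{\lambda g}(z)=
\begin{cases}
\{0\}, & \text{if } |z|<z_*;\\
\{0,\ \sgn(z)\,x_*\}, & \text{if } |z|=z_*;\\
\{\sgn(z)\,r_2(|z|)\}, & \text{if } |z|>z_*.
\end{cases}
\]
If $\sqrt\lambda>\epsilon$, then $x_*=r_2(z_*)$, and $z_*$ is the only root of $r(z):=q_z(r_2(z))-q_z(0)$ on $[2\sqrt\lambda-\epsilon,\lambda/\epsilon]$.
\end{proposition}

\begin{proof}
Let $z\ge0$. A positive minimizer $x$ of $q_z$ satisfies $q_z'(x)=0$ and $q_z''(x)\ge0$, so it equals $r_2(z)$ by \eqref{eq:branch}.

If $z\le z_*$, the right side of \eqref{eq:key} is nonnegative. It vanishes exactly at $x=0$ and, when $z=z_*$, at $x=x_*$. If $z>z_*$, it is negative for positive $x$ near $x_*$. Then $0$ is not a minimizer, which leaves only $r_2(z)$.

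Now let $\sqrt\lambda>\epsilon$. Then $x_*$ is a positive minimizer of $q_{z_*}$, so $x_*=r_2(z_*)$. At $x=r_2(z)\ge c>0$, identity \eqref{eq:key} reads $\lambda r(z)=x(H(x)-h(x))$. By Lemma~\ref{lem:mean}(ii), this vanishes exactly when $x=x_*$, that is, when $z=z_*$.
\end{proof}

\begin{theorem}\label{thm:P1}
For all $\lambda,\epsilon>0$ and $z\in\mathbb{R}^n$, the solution set of \eqref{P1} is
\[
\prox_{\lambda f}(z)=\prox_{\lambda g}(z_1)\times\cdots\times\prox_{\lambda g}(z_n).
\]
\end{theorem}

\begin{proof}
The objective is $\sum_i q_{z_i}(x_i)$, which is minimal exactly when each term is.
\end{proof}

\section{Where the Reweighted $\ell_1$ Algorithm Fails}\label{sec:alg}

Given $\x{k}$, the reweighted $\ell_1$ algorithm replaces $g(x)$ in $q_z(x)$ by $|x|/(\epsilon+|\x{k}|)$ and minimizes. The result is the soft-thresholding step
\begin{equation}\label{eq:iter}
\x{k+1}=\sgn(z)\max\left\{0,\ |z|-\frac{\lambda}{\epsilon+|\x{k}|}\right\}.
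\end{equation}
For an initial guess $\x{0}\in\mathbb{R}$, let $a$ be the unique minimizer of $h$ on $[0,|\x{0}|]$, and let $\tau$ be the minimum:
\[
a=\min\bigl\{|\x{0}|,\ \max\{c,0\}\bigr\}, \qquad \tau=h(a)>0.
\]
The pair $(a,\tau)$ plays the same part for the algorithm as $(x_*,z_*)$ does for the operator.

\begin{lemma}\label{lem:limit}
For all $\lambda,\epsilon>0$ and $z,\x{0}\in\mathbb{R}$, the sequence \eqref{eq:iter} converges to
\[
x^\infty=
\begin{cases}
0, & \text{if } |z|<\tau;\\
\sgn(z)\,a, & \text{if } |z|=\tau;\\
\sgn(z)\,r_2(|z|), & \text{if } |z|>\tau.
\end{cases}
\]
\end{lemma}

\begin{proof}
For $k\ge1$, the iterate $\x{k}$ is odd in $z$ and even in $\x{0}$, so we may assume $z,\x{0}\ge0$. Then $\x{k+1}=T(\x{k})$, where
\[
T(x):=\max\left\{0,\ z-\frac{\lambda}{\epsilon+x}\right\}=\max\{0,\ x+z-h(x)\}.
\]
The map $T$ is nondecreasing, bounded, and continuous on $[0,\infty)$. Hence the sequence is monotone and converges to a fixed point $x^\infty\ge0$. If $x^\infty>0$, then $h(x^\infty)=z$. Monotonicity of $T$ also gives two bounds.
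\begin{itemize}
\item If $z\le\tau$, then $z\le h(\x{0})$, so $T(\x{0})\le\x{0}$. The iterates stay in $[0,\x{0}]$, and $x^\infty\le\x{0}$.
\item If $z\ge\tau$, then $T(a)=a+z-\tau\ge a$. The iterates start and stay in $[a,\infty)$, and so $x^\infty=T(x^\infty)\ge T(a)=a+z-\tau$.
\end{itemize}
For $z<\tau$, the limit lies in $[0,\x{0}]$, where $h>z$, so it is $0$. For $z=\tau$, it lies in $[a,\x{0}]$, and $h>z$ on $(a,\x{0}]$, so it is $a$. For $z>\tau$, we have $x^\infty>a$ and thus $h(x^\infty)=z>h(a)$. Convexity gives $h'(x^\infty)>0$, and $x^\infty=r_2(z)$ by \eqref{eq:branch}.
\end{proof}

We say that the algorithm \emph{fails} at $z$ if $x^\infty\notin\prox_{\lambda g}(z)$. The main results now follow by setting Lemma~\ref{lem:limit} beside Proposition~\ref{prop:prox}.

\begin{theorem}\label{thm:convex}
If $\sqrt\lambda\le\epsilon$, then $\prox_{\lambda g}(z)=\{x^\infty\}$ for every $z\in\mathbb{R}$ and every initial guess.
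\end{theorem}

\begin{proof}
Here $c\le0$, so $(a,\tau)=(0,\lambda/\epsilon)=(x_*,z_*)$, and the two formulas coincide.
\end{proof}

\begin{theorem}\label{thm:main}
If $\sqrt\lambda>\epsilon$, the algorithm fails at $z$ if and only if $|z|$ equals $\tau$ or lies strictly between $\tau$ and $z_*$. Explicitly, $0<r_1(z_*)<\sqrt\lambda-\epsilon$, and the values of $|z|$ at which it fails form the set
\begin{enumerate}[(i)]
\item $[\,2\sqrt\lambda-\epsilon,\ z_*)$, \ if $|\x{0}|\ge\sqrt\lambda-\epsilon$;
\item $[\,r_1^{-1}(|\x{0}|),\ z_*)$, \ if $r_1(z_*)<|\x{0}|<\sqrt\lambda-\epsilon$;
\item $\{z_*\}$, \ if $|\x{0}|=r_1(z_*)$;
\item $(z_*,\ r_1^{-1}(|\x{0}|)\,]$, \ if $|\x{0}|<r_1(z_*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $z\ge0$. For $z<\tau$ the limit is $0$, so the algorithm fails exactly when $z>z_*$. For $z>\tau$ the limit is $r_2(z)\ge c>0$, so it fails exactly when $z<z_*$. For $z=\tau$ the limit is $a\in[0,c]$, and it always fails. Indeed, if $a=0$, then $z=h(0)>z_*$, so $0$ is not a minimizer. If $a>0$, then $h$ strictly decreases on $[0,a]$, so $H(a)>h(a)=z$, and $q_z(a)>q_z(0)$ by \eqref{eq:key}.

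It remains to compare $\tau$ with $z_*$. Lemma~\ref{lem:mean}(ii) says that $h(c)<z_*<h(0)$, so $0<r_1(z_*)<c$. If $|\x{0}|\ge c$, then $\tau=h(c)<z_*$, which is (i). Otherwise $\tau=h(|\x{0}|)=r_1^{-1}(|\x{0}|)$. This is strictly decreasing in $|\x{0}|\in[0,c)$ and equals $z_*$ at $r_1(z_*)$, which gives (ii)--(iv).
\end{proof}

\section{Solving Problem~\eqref{P2}}\label{sec:P2}

For completeness we also treat the matrix problem. For $d\in\mathbb{R}^{m\land n}$, let $\Diag(d)$ be the $m\times n$ matrix with diagonal $d$ and zeros elsewhere. Let $\mathcal{O}(Z)$ be the set of pairs $(U,V)$ of orthogonal matrices with $Z=U\Diag(\sigma(Z))V^\top$.

\begin{theorem}\label{thm:P2}
For all $\lambda,\epsilon>0$ and $Z\in\mathbb{R}^{m\times n}$, the solution set of \eqref{P2} is
\[
\prox_{\lambda f\circ\sigma}(Z)=\bigl\{U\Diag(d)V^\top:\ (U,V)\in\mathcal{O}(Z),\ d\in\prox_{\lambda f}(\sigma(Z))\bigr\}.
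\]
\end{theorem}

\begin{proof}
For $(U,V)\in\mathcal{O}(Z)$ and any $d\in\mathbb{R}^{m\land n}$, the singular values of $U\Diag(d)V^\top$ are the numbers $|d_i|$. The objective at this matrix is therefore $\sum_iq_{\sigma_i(Z)}(d_i)$, which is least exactly when $d\in\prox_{\lambda f}(\sigma(Z))$. Problem \eqref{P2} has a solution by continuity and coercivity. So it suffices to show that every solution $X$ equals $U\Diag(d)V^\top$ for some $(U,V)\in\mathcal{O}(Z)$ and some real vector $d$.

For skew-symmetric $W$, the matrix $e^{tW}X$ has the same singular values and Frobenius norm as $X$. Hence $\tr(e^{tW}XZ^\top)$ is largest at $t=0$, and $\tr(WXZ^\top)=0$. As $W$ is arbitrary, $XZ^\top$ is symmetric. Rotating on the right shows likewise that $Z^\top X$ is symmetric. In bases of singular vectors of $Z$, write
\[
Z=\begin{pmatrix}S&0\\0&0\end{pmatrix},\qquad X=\begin{pmatrix}A&B\\C&D\end{pmatrix},
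\]
where $S$ is diagonal and carries the positive singular values $s_i$ in nonincreasing order (blocks may be empty). The two symmetries say that $C=0$, $AS=SA^\top$, $B=0$, and $SA=A^\top S$. Thus $K:=A-A^\top$ satisfies $SK+KS=0$. Entrywise this is $(s_i+s_j)K_{ij}=0$, so $A$ is symmetric and commutes with $S$. Now diagonalize $A$ orthogonally within each eigenspace of $S$, and take a singular value decomposition of $D$. These changes of bases leave $Z$ unchanged and make $X$ diagonal.
\end{proof}

The ingredients of this proof are classical. The rotation argument goes back to von Neumann \cite{vN}, and the simultaneous diagonalization to Eckart and Young \cite{EY}. See also \cite{Wen} for a derivation from first-order conditions. The proofs in \cite{Lu,PST} use the trace inequality and must then check that $d$ can be taken in nonincreasing order. Since $d$ ranges here over all real vectors, neither step is needed.

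\section{Conclusions}\label{sec:end}

The proximity operator of the log-sum penalty thresholds at the minimum of the mean value $H$, while the reweighted $\ell_1$ algorithm thresholds at the minimum of $h$ on $[0,|\x{0}|]$. The first fact follows from identity \eqref{eq:key}, and the second from two invariant intervals. Together they give the main results of \cite{PST}, with every endpoint. Apart from supplying explicit formulas, the logarithm entered only through the facts that $g'$ is smooth, positive, decreasing, and strictly convex on $[0,\infty)$.

\end{document}
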